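\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{innermech}{Mechanism}
\newenvironment{mechanism}[1]
  {\renewcommand\theinnermech{#1}\innermech}
  {\endinnermech}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Facility Location with Individual Exchanges:\\
A Randomized $7/5$-Approximation and a Tight Deterministic Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the location of one facility on a segment, without payments, in Zhang's model of \emph{individual exchanges}. The locations of the agents are public, each agent privately likes or dislikes the facility, and the agents trade their locations by top trading cycles once it is built. The best known guarantee for social welfare in this model is a universally truthful randomized $2$-approximation. We give a universally truthful $7/5$-approximation that asks only one agent for her preference. We also prove that the optimal ratio of deterministic truthful mechanisms is exactly $2$, and that no universally truthful mechanism has a ratio below $7/6$. Both lower bounds are approached as the number of agents grows.
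\end{abstract}

\section{Introduction}
Mechanism design without payments~\cite{PT} asks how good an outcome can be when selfish agents must be induced to reveal their preferences and money cannot be used. The outcome chosen by the mechanism is usually taken to be final. Zhang~\cite{Zhang} observed that agents with different preferences may go on to trade what they receive, and that a truthful mechanism can then become manipulable. In his model of \emph{central exchanges} the mechanism may relocate the agents itself, and he gives a truthful optimal mechanism. In his model of \emph{individual exchanges} the mechanism only places a facility, and he obtains half of the optimal social welfare by choosing a random endpoint of the segment. This paper is about individual exchanges.

\paragraph{Facility location games.}
Each agent owns a house on $[0,1]$. An agent of type $L$ (like) wants to live near the facility, and an agent of type $H$ (dislike) wants to live far from it. Consider an $L$ agent at $0$, two $L$ agents at $0.1$, and an $H$ agent at $1$. If the facility is built at $0.1$, the first agent stays at distance $0.1$. If it is built at $1$, she trades with the $H$ agent and ends at distance $0$. So an agent who likes the facility may want it as far from her house as possible. This is the obstacle to adapting the usual voting mechanisms.

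\paragraph{Top Trading Cycle.}
As in~\cite{Zhang}, trade follows the top trading cycle (TTC) algorithm~\cite{SS}, run on the true preferences. The benchmark is the best welfare over all facility locations and all reassignments of the houses.

\subsection{Our approaches and results}
Our main result (Theorem~\ref{thm:main}) is a universally truthful $7/5$-approximation. No mechanism that ignores the reports can beat $2$, even when all agents are at $0$. We use the fact that one agent can always be consulted safely: build at her house if she reports $L$, and at the endpoint farther from her if she reports $H$. Choosing this agent uniformly gives a ratio worse than $3/2$. We therefore leave out a quarter of the agents when the public locations are unbalanced.

We then show that randomization is necessary for any improvement on $2$. There is a location profile on which, for every deterministic truthful mechanism, a vanishing fraction of the agents can keep the facility from moving away (Lemma~\ref{lem:window} gives the precise statement). This yields the two lower bounds in the table.
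\begin{center}
\begin{tabular}{lccc}
\hline
 & Upper bound in~\cite{Zhang} & Our upper bound & Our lower bound\\
\hline
Universally truthful & $2$ & $7/5$ & $7/6$\\
Deterministic truthful & -- & $2$ & $2$\\
\hline
\end{tabular}
\end{center}
The lower bounds are for TTC with any fixed tie-breaking rule. The upper bounds hold for every exchange procedure that leaves nobody worse off and stops only when no two agents both gain from a swap. The randomized $2$-approximation of~\cite{Zhang} does not need the second condition.

\subsection{Related Work}
Approximate mechanism design without payments was initiated by Procaccia and Tennenholtz~\cite{PT}. Obnoxious facilities were studied in~\cite{CYZ}, and populations with both types by Feigenbaum and Sethuraman~\cite{FS} and by Zou and Li~\cite{ZL}. With public locations and no exchanges, the optimal location is truthful~\cite{ZL}. Zhang~\cite{Zhang} showed that this fails under individual exchanges. We know of no later improvement of his ratio, and of no stated lower bound on the ratio in his model.

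Random dictatorship is a classical way to obtain truthfulness~\cite{Gibbard}. It was applied to facility location in~\cite{AFPT}, and non-uniform choices of the dictator were used for classification in~\cite{MAMR}. Closest to our mechanism is the random dictatorship of Deligkas, Filos-Ratsikas and Voudouris~\cite{DFV}, which is a $3/2$-approximation for choosing and locating one of two facilities when locations are public. These works have no exchange phase. Lemma~\ref{lem:ttc} below is a version, with ties, of the known behavior of TTC under single-dipped preferences; see~\cite{Tamura,EY} for that domain.

\section{Mechanism Design with Individual Exchanges}
We scale the segment to $[0,1]$. Agent $i\in\{1,\dots,n\}$ owns a house at the public point $x_i$ and has a private type $t_i\in\{L,H\}$. A deterministic mechanism maps $\mathbf x$ and the reported types to a point $y\in[0,1]$. The agents then run TTC with their true types: every remaining agent points to the owner of her favorite remaining house, and the agents on a cycle trade and leave. Indifferences are refined to strict orders by an arbitrary fixed rule, which may depend on $(\mathbf x,\mathbf t,y)$. An agent who ends at distance $D$ from $y$ has utility $1-D$ if her type is $L$, and $D$ if it is $H$.

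A deterministic mechanism is \emph{truthful} if no agent can increase her final utility by misreporting, whatever the locations and the types of the others. A \emph{universally truthful} mechanism is a distribution over deterministic truthful mechanisms. The \emph{social welfare} is the sum of the final utilities. The \emph{approximation ratio} is the supremum, over all instances, of the best social welfare over all $y$ and all assignments of houses, divided by the expected social welfare of the mechanism.

\begin{lemma}\label{lem:ttc}
Fix $y$. List the $L$ agents by decreasing initial distance $d^L_1\ge d^L_2\ge\cdots$ from $y$, and the $H$ agents by increasing initial distance $d^H_1\le d^H_2\le\cdots$. Call the $j$th agents of the two lists \emph{partners}. For a suitable order of tied agents, TTC leaves the $j$th $L$ agent at distance $\min\{d^L_j,d^H_j\}$, the $j$th $H$ agent at distance $\max\{d^L_j,d^H_j\}$, and every agent without a partner at her initial distance. No $L$ agent ends farther from $y$ than any $H$ agent.
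\end{lemma}
\begin{proof}
In each round, $L$ agents point to houses at the minimum remaining distance and $H$ agents to houses at the maximum. So the only agents on a cycle whose distance changes are $L$ agents at the maximum and $H$ agents at the minimum. A cycle contains equally many of the two, and we pair them up.

The minimum never decreases and the maximum never increases, so the minimum of any round is at most the maximum of any round. This proves the last claim. An unpaired $L$ agent starts at a minimum and an unpaired $H$ agent at a maximum. Hence the pairs, in order of formation, can be taken as the beginnings of the two lists, and $d^L_j\le d^H_j$ for all later $j$.
\end{proof}

In particular, nobody is made worse off, and the final assignment maximizes social welfare for the given $y$. Let $W(y)$ be this welfare divided by $n$, and let $V=\max_y W(y)$. The benchmark is $nV$. We write $\kappa$ for the fraction of $L$ agents, $h=1-\kappa$, $z^+=\max\{z,0\}$ and $z^-=(-z)^+$.

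\section{A $7/5$-approximation Mechanism}
Let $\rho=1-\frac2n\sum_i x_i$.

\begin{mechanism}{$\mathcal D$}
Reflect the segment if necessary so that $\rho\ge0$, and number the agents so that $x_1\le\dots\le x_n$. Let $\sigma=1$ if $\rho\le 1/6$, and $\sigma=3/4$ otherwise. Draw $q$ uniformly from $(0,\sigma]$ and ask agent $i=\lceil qn\rceil$. If she reports $L$, build at $x_i$. If she reports $H$, build at $1$ when $x_i\le1/2$, and at $0$ when $x_i>1/2$.
\end{mechanism}

\begin{theorem}\label{thm:main}
Under individual exchanges by TTC, Mechanism $\mathcal D$ is universally truthful and has approximation ratio at most $7/5$.
\end{theorem}

\paragraph{Example.}
Let all agents have type $H$, with a fraction $p$ at $0$ and the others just to the right of $1/2$. For $p=2/5$, a uniformly chosen agent would give a ratio close to $35/23>3/2$. For $p=1/3$, Mechanism $\mathcal D$ gives a ratio close to $18/13>1.38$, so our analysis of it is nearly tight.

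\subsection{Universal truthfulness}
The choice of $i$ does not depend on the reports, and only her report is used. If her type is $L$, the truth gives her utility $1$. If her type is $H$, the truth gives her at least $\max\{x_i,1-x_i\}$. A lie puts the facility at $x_i$, and no house is farther than $\max\{x_i,1-x_i\}$ from that point. So the mechanism is truthful for every $q$.

\subsection{Approximation: ranks and cuts}
We identify a \emph{rank} $q\in(0,1]$ with agent $\lceil qn\rceil$. Let $X(q)$ be her location, and let $y_q$ be the facility chosen when she is asked. The \emph{loss} of rank $q$ is $V-W(y_q)$. Put
\[
\Lambda=\int_0^\sigma\bigl(V-W(y_q)\bigr)\,dq,\qquad \mu=\tfrac3{14}.
\]
The expected welfare per agent is $V-\Lambda/\sigma$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
\Lambda\le\tfrac27V\quad\text{if }\sigma=1,\qquad\qquad
\Lambda\le\mu V\quad\text{if }\sigma=\tfrac34 .
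\end{equation}
We maximize quadratics throughout by $az-bz^2\le a^2/(4b)$ for $b>0$.

We call a point $s\in[0,1]$ a \emph{cut}, and write $r=F(s)$ for the fraction of houses in $[0,s]$. Thus $X(q)\le s$ exactly when $q\le r$. An integral without limits is over $s\in[0,1]$, with $r=F(s)$. For example, $\rho=\int(2r-1)$.

For $a\in[0,h]$, \emph{window $a$} gives the houses of ranks $[a,a+\kappa]$ to the $L$ agents and the rest to the $H$ agents. Its value at $y$ is
\[
\kappa+\int_{q\notin[a,a+\kappa]}|X(q)-y|\,dq-\int_a^{a+\kappa}|X(q)-y|\,dq .
\]
This is at most $W(y)$, because TTC gives the smallest distances to the $L$ agents. Suppose that $[a,a+\kappa]$ contains $F(y)$, or contains a rank $q$ with $X(q)=y$. A distance is the measure of the cuts between a house and $y$, so the value equals $\int\omega$, where
\begin{equation}\label{eq:cut}
\omega=\begin{cases}
\kappa+r-2(r-a)^+ & \text{if } s<y,\\
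\kappa+1-r-2(a+\kappa-r)^+ & \text{if } s>y.
\end{cases}
\end{equation}
Selecting the $\kappa n$ nearest houses outward from $y$ gives a window that contains $F(y)$ and has value exactly $W(y)$. We fix an optimal location $y^*$ and such a window $\alpha$ for it, and denote the corresponding integrand by $v$. So $V=\int v$. For the endpoints, windows $0$ and $h$ give
\[
W(0)=\int w_0,\quad w_0=1-|r-\kappa|,\qquad\qquad
W(1)=\int w_1,\quad w_1=1-|r-h|.
\]
By~\eqref{eq:cut}, $v\le w_1$ at cuts $s<y^*$, and $v\le w_0$ at cuts $s>y^*$.

\subsection{Approximation when $\kappa<1/2$}
Put $\theta=1-2\kappa$ and $g=\min\{r,1-r,\kappa\}$, and let $c$ be $2r-1$ truncated to $[-\theta,\theta]$. Then
\[
w_1=\tfrac12+g+\tfrac c2,\qquad w_0=\tfrac12+g-\tfrac c2 .
\]

\begin{lemma}\label{lem:end}
$V=\max\{W(0),W(1)\}\ge1/2$.
\end{lemma}
\begin{proof}
By symmetry assume $\alpha\ge h/2$. Then $|\alpha+\kappa-h|\le\alpha$. At cuts $s>y^*$ we get $v=1-\alpha-|r-\alpha-\kappa|\le1-|r-h|$. So $v\le w_1$ on both sides of $y^*$. Finally, $w_0+w_1\ge1$.
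\end{proof}

Define $E(g)=g(\kappa-g)$ for $0\le g\le\kappa/2$, and $E(g)=\kappa^2/4+(g-\kappa/2)^2$ for $\kappa/2\le g\le\kappa$. Note that $E(g)\le\kappa^2/2$.

\begin{lemma}\label{lem:Lloss}
The total loss of the ranks of type $L$ is at most $\int(\kappa c^-+E(g))$ if $V=W(0)$, and at most $\int(\kappa c^++E(g))$ if $V=W(1)$.
\end{lemma}
\begin{proof}
For the facility $X(q)$, use the window $a$ obtained by truncating $q-\kappa/2$ to $[0,h]$. It contains $q$. By~\eqref{eq:cut},
\[
\omega=\begin{cases}
w_1-e(q,r),\quad e(q,r)=2(\min\{r,h\}-a)^+, & \text{if } q>r,\\
w_0-e(q,r),\quad e(q,r)=2(a+\kappa-\max\{r,\kappa\})^+, & \text{if } q\le r.
\end{cases}
\]
Hence $w_0-\omega\le c^-+e$ and $w_1-\omega\le c^++e$. It remains to show $\int_0^1e(q,r)\,dq\le E(g)$. By symmetry let $r\le1/2$. The ranks $q>r$ contribute $r(\kappa-r)$ if $r\le\kappa/2$, and $\kappa^2/4$ otherwise. The ranks $q\le r$ contribute $((g-\kappa/2)^+)^2$.
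\end{proof}

Let $b=F(1/2)$. The next lemma holds for either sign of $\rho$, and whichever endpoint is chosen for an $H$ agent at exactly $1/2$. So it also applies to the reflected instance.

\begin{lemma}\label{lem:zero}
Suppose $V=W(0)$, and let $\tau=V-\frac12-\frac\rho2$. Then $0\le\tau\le\kappa-\rho$ and
\[
\Lambda\le\frac{1-\theta^2}{8}+\tau R
\]
for some $R\ge0$ with $R\le1/(1+8\kappa)$ and $\kappa R\le1/11$.
\end{lemma}
\begin{proof}
Let $Y=2X-1$ and $Z(p)=\int_\kappa^pY(q)\,dq$. The function $Z$ is convex, and $\int_0^1Y\,dq=-\rho$. Evaluating windows $0$ and $h$ gives
\[
W(0)=\tfrac12+\tfrac\rho2+Z(1),\qquad W(0)-W(1)=Z(h).
\]
Also $\int c^-=2\int_\kappa^{1/2}X\,dq=\theta/2+Z(1/2)$. So $\tau=Z(1)=-\rho-\int_0^\kappa Y\,dq\le\kappa-\rho$. Since $Z(\kappa)=0\le Z(h)$, convexity gives $\tau\ge0$.

Let $b'=\max\{b,\kappa\}$. Then $Z\le0$ on $[\kappa,b']$, and $Z(p)\le\tau(p-b')/(1-b')$ for $p>b'$. Among the ranks of type $H$, only those in $(0,b]$ can have a loss, and it is at most $Z(h)$. By Lemma~\ref{lem:Lloss} and $(\frac12-b')^+\le\frac12(h-b')^+$,
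\[
\Lambda\le\kappa\Bigl(\frac\theta2+Z(\tfrac12)\Bigr)+\frac{\kappa^2}2+b'Z(h)\le\frac{1-\theta^2}8+\tau R,
\]
where $R=0$ if $b'\ge h$, and otherwise $R=(1+\frac\kappa2-p)(1-\frac\kappa p)$ with $p=1-b'>\kappa$.

In the latter case the AM--GM inequality gives $R\le1+\frac32\kappa-\sqrt{\kappa(4+2\kappa)}$. For $\nu=8\kappa/(1+8\kappa)$,
\[
(\tfrac32\kappa+\nu)^2=\kappa(\tfrac94\kappa+11\nu-8\nu^2)\le\kappa(2\kappa+\tfrac18+\tfrac{121}{32})\le\kappa(4+2\kappa).
\]
Hence $R\le1-\nu=1/(1+8\kappa)$. Finally, with $\xi=\kappa/p$,
\[
\kappa R=\xi(1-\xi)\,p\,\bigl(1-p(1-\tfrac\xi2)\bigr)\le\frac{\xi(1-\xi)}{4-2\xi}\le\frac1{11},
\]
because $11\xi^2-13\xi+4>0$.
\end{proof}

\begin{lemma}\label{lem:few}
If $\kappa<1/2$, then~\eqref{eq:goal} holds.
\end{lemma}
\begin{proof}
\emph{Case 1: $\sigma=1$.} After a reflection we may assume $V=W(0)$ and $|\rho|\le1/6$. Lemmas~\ref{lem:end} and~\ref{lem:zero} give $\tau\le V-\frac5{12}$ and $\frac12\le V\le\kappa+\frac7{12}$. So it suffices to check
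\[
\frac{1-\theta^2}8+\frac{V-5/12}{1+8\kappa}\le\frac27V
\]
at these two extreme values of $V$. At $V=\frac12$ it reads $1-12\theta+105\theta^2-84\theta^3\ge0$. This polynomial is at least $1-12\theta+63\theta^2>0$ for $\theta\le\frac12$, and at least $1-12\theta+21\theta^2>0$ for $\frac12\le\theta\le1$. At $V=\kappa+\frac7{12}$ the inequality follows from $(3-7\kappa)(1+8\kappa)\le3+\frac{289}{224}<\frac{14}3$.

\medskip
\emph{Case 2: $\sigma=3/4$ and $V=W(0)$.} Since $\rho>1/6$, we have $\mu V\ge\frac18+\mu\tau$ and $0\le\tau\le\kappa-\frac16\le\frac23\kappa$. Therefore
\[
\Lambda-\mu V\le-\frac{\theta^2}8+\frac23\Bigl(\frac1{11}-\mu\kappa\Bigr)^+
=-\frac{\theta^2}8+\Bigl(\frac\theta{14}-\frac5{462}\Bigr)^+\le0,
\]
as $\frac\theta{14}-\frac{\theta^2}8\le\frac1{98}<\frac5{462}$.

\medskip
\emph{Case 3: $\sigma=3/4$ and $V=W(1)$.} Among the ranks of type $H$ in $(0,\sigma]$, only those above $b$ have a loss, and it equals $\int c\ge0$. By Lemma~\ref{lem:Lloss},
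\[
\Lambda-\mu V\le\int\bigl(B(r)+(\tfrac34-b)^+c\bigr),\qquad
B(r)=\kappa c^++E(g)-\mu g-\tfrac\mu2(1+c).
\]
Pair each cut $s<1/2$ with the cut $s+1/2$, and note that $F(s)\le b$. It suffices to show that for all $r_1\le r_2$, with $c_j=c(r_j)$,
\[
G=B(r_1)+B(r_2)+(\tfrac34-r_1)^+(c_1+c_2)^+\le0 .
\]

We first show $E(g)-\mu g\le\kappa^2/12$. As $\mu\ge\frac37\kappa$, the left side is at most $\frac4{49}\kappa^2$ on $[0,\kappa/2]$. It is convex on $[\kappa/2,\kappa]$ and at most $\kappa^2/14$ at $\kappa$. Consequently
\[
B(r)\le\bar B(c):=\kappa c^++\tfrac{\kappa^2}{12}-\tfrac\mu2(1+c)\le0 .
\]
The last step holds because $\bar B$ is convex, $\bar B(-\theta)=\frac{\kappa^2}{12}-\mu\kappa\le0$, and
$\bar B(\theta)=(\kappa-\frac3{28})\theta+\frac{\kappa^2}{12}-\frac3{28}\le\frac{121}{1568}+\frac1{48}-\frac3{28}<0$.

So we may assume $r_1<3/4$ and $c_1+c_2>0$, which implies $r_1>\kappa$ and $c_2>0$. Replace $B(r_2)$ by $\bar B(c_2)$. The resulting bound is linear in $c_2$, with slope $\kappa+\frac9{14}-r_1$. If the slope is negative, then $c_1\ge0$ and
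$G\le(\kappa+\frac9{14}-r_1)(c_1+c_2)+\frac{\kappa^2}6-\mu<0$. Otherwise we may take $c_2=\theta$, so $G\le\bar G(r_1)$, where
\[
\bar G(r)=B(r)+\bar B(\theta)+(\tfrac34-r)(c+\theta).
\]
If $h<3/4$, then $\bar G$ is convex on $[h,\frac34]$, since there $c=\theta$ and $g=1-r\ge\kappa/2$. Also $\bar G(\frac34)\le0$. It therefore remains to treat $r\in[\kappa,h]$, where
\[
\tfrac12\bar G(r)=\kappa(r-\tfrac12)^++(\tfrac9{14}-r)(r-\kappa)-\tfrac3{28}+\tfrac{11}{28}\kappa-\tfrac{17}{24}\kappa^2 .
\]
For $r\le\frac12$, this is at most $-\frac3{784}+\frac\kappa{14}-\frac{11}{24}\kappa^2<0$. For $r\ge\frac12$, it is a concave quadratic in $r$ with vertex $\frac9{28}+\kappa$. Its value at the vertex is $-\frac3{784}-\frac3{28}\kappa+\frac7{24}\kappa^2$, which is negative for $\kappa\le\frac{18}{49}$. For larger $\kappa$ the vertex exceeds $h$, and the value at $h$ is $-\frac{13}{28}+\frac{73}{28}\kappa-\frac{89}{24}\kappa^2$. This is negative because its discriminant is $\frac{5329}{784}-\frac{1157}{168}<0$.
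\end{proof}

\subsection{Approximation when $\kappa\ge1/2$}
Now the optimum may be interior. Let $\phi(u)=u(1-2u)$. For all real $u$,
\begin{equation}\label{eq:phi}
\phi(u)\le\mu(1-u),\qquad \phi(u)\le\mu(\tfrac12+u).
\end{equation}
At a \emph{left} cut $s<y^*$ put $p=r$, $\gamma=\alpha$ and $d=v-w_0$. At a \emph{right} cut $s>y^*$ put $p=1-r$, $\gamma=h-\alpha$ and $d=v-w_1$. So $p$ is the mass of the houses that the cut separates from $y^*$, and $\gamma\le h$ is the mass given to $H$ agents on that side of $y^*$. In both cases $v=\kappa+p-2(p-\gamma)^+$. Put $z=2v-1$.

For a rank $q$ of type $L$, we bound $W(X(q))$ by window $0$ if $q<\alpha$, by window $h$ if $q>\alpha+\kappa$, and by window $\alpha$ otherwise. The chosen window contains $q$, because $h\le\kappa$. At a left cut, \eqref{eq:cut} bounds $v-\omega$ by the following \emph{charge}:
\[
d^+\ \text{ if } q<\min\{p,\gamma\},\qquad
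z^+\ \text{ if } \gamma<q<p,\qquad
2p\ \text{ if } p<q<\gamma,\qquad
0\ \text{ if } q>\max\{p,\gamma\}.
\]
The same holds at a right cut with $1-q$ in place of $q$. The charges of all ranks at a cut add up to
\[
A=\min\{p,\gamma\}\,d^++(p-\gamma)^+z^++2p(\gamma-p)^+ .
\]
Call a cut \emph{outer} if $p\le\gamma$, and \emph{inner} otherwise. At an outer cut,
\begin{equation}\label{eq:outer}
v=1-h+p,\qquad d=1-2h,\qquad A\le\phi(p).
\end{equation}
At an inner cut, let $u=h+p-\gamma$. Then
\[
v=1-u+\gamma,\qquad d^+=(1-2u)^+=(z-2\gamma)^+,\qquad p-\gamma=\tfrac{1-z}2-(h-\gamma).
\]
If $z\le0$, then $A=d^+=0$, and the bounds claimed below are immediate from $v\ge0$. If $z>0$, then
\begin{equation}\label{eq:inner}
A\le\frac{z(1-z)}2+\gamma d^+,\qquad
A+hd^+\le\frac{z(1-z)}2+2\gamma d^+,\qquad
\gamma d^+\le\frac{z^2}8 .
\end{equation}

\begin{lemma}\label{lem:manyU}
If $\kappa\ge1/2$ and $\sigma=1$, then $\Lambda\le\frac27V$.
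\end{lemma}
\begin{proof}
At each cut, one of $v-w_0$ and $v-w_1$ equals $d$ and the other is at most $0$. So $\Lambda\le\int(A+hd^+)$. At an outer cut,
\[
A+hd^+-\tfrac27v\le(\tfrac57p-2p^2)+(\tfrac97h-2h^2)-\tfrac27\le\tfrac{25+81-112}{392}<0 .
\]
At an inner cut, the same quantity is at most $\frac5{14}z-\frac{z^2}4-\frac17\le\frac{25-28}{196}<0$.
\end{proof}

Let $A'\le A$ be the total charge of the ranks in $(0,\frac34]$.

\begin{lemma}\label{lem:one}
At every cut, $A\le\mu v$ and $A'+h(v-w_1)\le\mu v$.
\end{lemma}
\begin{proof}
At outer cuts the first inequality follows from~\eqref{eq:phi} and~\eqref{eq:outer}. At inner cuts, $A-\mu v\le\frac{11}{28}z-\frac38z^2-\frac3{28}\le\frac{121-126}{1176}<0$. This also gives the second inequality at left cuts, where $v\le w_1$.

At right cuts we show $A'+hd^+\le\mu v$. The omitted ranks are the outermost quarter on this side.

\emph{Outer cuts.} We claim that $A'-\mu p\le(\frac h2-\frac18-\frac\mu4)^+$. For $p\le\frac14$ this follows from $A'\le2p(h-\frac14)^+$. For $p\ge\frac14$ it follows from $A'\le\phi(p)-\frac14(1-2h)$ and $\phi(p)\le\frac18$. So we need
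\[
\phi(h)+(\tfrac h2-\tfrac18-\tfrac\mu4)^+\le\mu(1-h).
\]
This holds by~\eqref{eq:phi} and by $\frac{12}7h-2h^2\le\frac{18}{49}<\frac{11}{28}$.

\emph{Inner cuts.} If $p\le\frac14$, then $A'=0$, and $u\ge h$ gives $hd^+\le\phi(u)^+\le\mu v$. If $p>\frac14$, every omitted rank has charge at least $d^+$. By~\eqref{eq:inner},
\[
A'+hd^+\le\frac{z(1-z)}2+(2\gamma-\tfrac14)(z-2\gamma)^+\le\frac{z(1-z)}2+\frac{(z-1/4)^2}4 .
\]
Subtracting $\mu v$ leaves $\frac{15}{56}z-\frac{z^2}4+\frac1{64}-\frac3{28}\le\frac{225+49-336}{3136}<0$.
\end{proof}

\begin{lemma}\label{lem:zeroB}
At every cut, $A'+h(v-w_0)\le\mu v+\phi(h)(\frac76-2r)$.
\end{lemma}
\begin{proof}
If $r\ge\frac12$, then $w_0-w_1=\min\{2r-1,1-2h\}\ge(1-2h)(2r-1)$, and we apply the second inequality of Lemma~\ref{lem:one}. If $r<\frac12$ and $v\le w_0$, we apply the first. There remain the left cuts with $p=r<\frac12$ and $d>0$.

For $\xi,\zeta\in[0,\frac12]$ we have
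\begin{equation}\label{eq:aux}
(2\zeta-\tfrac16)\phi(\xi)-\mu\xi\le(\tfrac\zeta5-\tfrac4{105})^+ .
\end{equation}
Indeed, let $k=2\zeta-\frac16\le\frac56$. The left side is at most $0$ if $k\le\mu$, and at most $\frac{(k-\mu)^2}{8k}\le\frac{k-\mu}{10}$ otherwise.

At an outer cut we need $\phi(p)+(2p-\frac16)\phi(h)\le\mu(1-h+p)$. Apply~\eqref{eq:aux} with $\xi=\frac12-h$, for which $\phi(\xi)=\phi(h)$. It then suffices that
\[
\phi(p)+(\tfrac p5-\tfrac4{105})^+\le\mu(\tfrac12+p).
\]
This follows from~\eqref{eq:phi} and $\frac18(\frac{69}{70})^2<\frac3{28}+\frac4{105}$.

At an inner cut, $r\le u<\frac12$ and $A+hd=\phi(u)+\gamma(1-2h)$. So it suffices that
\[
\phi(u)+\gamma(1-2h)\le\mu(1-u+\gamma)+\phi(h)(\tfrac76-2u).
\]
For fixed $u$ and $h$ this is linear in $\gamma\in[0,h]$. At $\gamma=0$ it follows from~\eqref{eq:phi}. At $\gamma=h$, \eqref{eq:aux} with $\xi=h$ reduces it to $\phi(u)+(\frac u5-\frac4{105})^+\le\mu(1-u)$. This follows from~\eqref{eq:phi} and $\frac18(\frac{99}{70})^2<\frac3{14}+\frac4{105}$.
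\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:few} and~\ref{lem:manyU}, only the case $\kappa\ge1/2$, $\sigma=3/4$ of~\eqref{eq:goal} remains. The ranks of type $H$ have mass $h$ and choose endpoints, so
\[
\Lambda\le\max_{j\in\{0,1\}}\int\bigl(A'+h(v-w_j)\bigr).
\]
For $j=1$ the integral is at most $\mu V$ by Lemma~\ref{lem:one}. For $j=0$ it is at most $\mu V+\phi(h)(\frac16-\rho)\le\mu V$ by Lemma~\ref{lem:zeroB}.
\end{proof}

\section{Deterministic Mechanisms and Lower Bounds}
\begin{theorem}\label{thm:det}
Under individual exchanges by TTC, there is a deterministic truthful mechanism with approximation ratio $2$, and there is none with a smaller ratio.
\end{theorem}

\begin{theorem}\label{thm:rand}
Under individual exchanges by TTC, no universally truthful mechanism has approximation ratio smaller than $7/6$.
\end{theorem}

\subsection{Deterministic 2-approximation Mechanism}
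\begin{mechanism}{$\mathcal B$}
Build at the smallest $y\in[0,1]$ with $\sum_i|x_i-y|=n/2$.
\end{mechanism}
The sum is at most $n/2$ at $y=1/2$ and at least $n/2$ at one of the endpoints, so such a point exists. The mechanism ignores the reports and is thus truthful. A uniformly random assignment of the houses gives every agent expected utility $1/2$. By Lemma~\ref{lem:ttc}, the welfare after TTC is at least $n/2$, while the optimum is at most $n$.

\subsection{The hard instance}
Let $K\ge60$ be a multiple of $3$, and put $\varepsilon=1/K$, $M=2^{K+1}$, $N=KM$ and $\eta=\varepsilon/M$. The \emph{cluster} consists of agents $1,\dots,N$, located at
\[
x_i=\varepsilon\,(1-2^{-i/M}).
\]
With $x_0=0$, we have $x_i-x_{i-1}<\eta$ and $x_{i+M}-x_i=(\varepsilon-x_i)/2\ge\eta$. There are also $6M+3$ \emph{outliers}, whose types never change: one $L$ agent at $1$, and two $H$ agents at each point of the grid $\Gamma=\{1-j\eta:0\le j\le3M\}\subset[1-3\varepsilon,1]$.

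Fix a deterministic truthful mechanism. Let $f(S)$ be its output when $S$ is the set of $L$ agents in the cluster. We write $[i,j]$ for an interval of agents, and put $u=f([1,N])$.

\begin{lemma}\label{lem:window}
There is an interval $I$ of at most $5M+1$ agents such that $f(T)\le u+8\varepsilon$ for every interval $T$ with $I\subseteq T\subseteq[1,N]$.
\end{lemma}
\begin{proof}
We change the type of one agent $i$ at a time. For $i\notin S$, let $D^L(y)$ and $D^H(y)$ be her final distances from a facility at $y$ in the profiles $S\cup\{i\}$ and $S$, respectively. Then $D^L(y)\le|y-x_i|\le D^H(y)$. Truthfulness says that
\begin{equation}\label{eq:ic}
D^L(f(S\cup\{i\}))\le D^L(f(S)),\qquad D^H(f(S\cup\{i\}))\le D^H(f(S)).
\end{equation}

We use two consequences of Lemma~\ref{lem:ttc}. First, if $y\le\frac12-2\varepsilon$, the whole cluster is nearer to $y$ than every outlier. The partner of the $L$ outlier is then a nearest $H$ agent, whom we call the \emph{leader}. She ends at distance $1-y$. Every other $H$ agent of the cluster ends at her own distance or at that of an $L$ agent of the cluster. Second, if $S=[i+1,N]$ and $y\ge\varepsilon$, then
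\begin{equation}\label{eq:suffix}
D^L(y)=\min\{y-x_i,\ \dist(y,\Gamma)\}.
\end{equation}
Indeed, $i$ is first or second in the list of $L$ agents, each grid point holds two $H$ agents, and the $H$ agents of the cluster are farther away than $i$.

Let $y_i=f([i,N])$, so that $y_1=u$.

\medskip
\emph{Case 1: $u>\frac12-2\varepsilon$.} Take $I=\{N\}$. We may assume $u<1-8\varepsilon$. We show by induction that
\[
\min\{y_i-x_i,\ \dist(y_i,\Gamma)\}\ge1-u-4\varepsilon-x_i .
\]
This holds for $i=1$, and the right side always exceeds $3\varepsilon$. If it holds for $i$, then \eqref{eq:ic} and~\eqref{eq:suffix} give $D^L(y_{i+1})\ge1-u-4\varepsilon-x_i$. So $|y_{i+1}-x_i|>3\varepsilon$ and $y_{i+1}>\varepsilon$. Applying~\eqref{eq:suffix} at $y_{i+1}$ gives the claim for $i+1$. Hence $\dist(y_i,\Gamma)\ge1-u-5\varepsilon>\eta$ for all $i$, which forces $y_i\le u+2\varepsilon$.

\medskip
\emph{Case 2: $u\le\frac12-2\varepsilon$.} Let $m$ be the first agent with $x_m\ge u-\eta$, or $N+1$ if there is none.

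\smallskip
\emph{Step 1: $y_i=u$ for all $i\le m$.} Suppose $i<m$ and $y_i=u$, and let $y'=y_{i+1}$. Agent $i$ is strictly nearer to $u$ than every other agent of type $H$. By~\eqref{eq:ic},
\[
D^L(y')\ge u-x_i>\eta,\qquad D^H(y')\ge1-u .
\]
The first inequality implies $y'\ge u$ or $y'<x_{i-1}$. If $y'<x_{i-1}$, then $i\ge2$ and $i$ is not the leader, so $D^H(y')\le\varepsilon$, a contradiction. Suppose $y'>u$. All $L$ agents lie between $x_i$ and $1$, so $D^H(y')\le\max\{y'-x_i,1-y'\}$. This forces $y'\ge1-(u-x_i)$. Then~\eqref{eq:suffix} gives $D^L(y')\le\max\{\eta,\,u-x_i-3\varepsilon\}<u-x_i$, again a contradiction. So $y'=u$.

\smallskip
If $m+4M\ge N$, we take $I=[\min\{m,N\},N]$ and are done. Otherwise let $l=\max\{1,m-M\}$ and $I=[l,m+4M]$. Note that $u\le x_m+\eta\le x_{m+M}$.

\smallskip
\emph{Step 2: for $m+4M\le r<N$, we have $f([l,r])\le u$, and $r+1$ is the leader in this outcome.} We use downward induction on $r$. The hypothesis is that $y=f([l,r])\le u$ and that $r$ is strictly nearer to $y$ than every $H$ agent. It holds for $r=N$: here $y=u$ by Step~1, and if $l>1$, then $u>x_{m-1}+\eta>x_m$ and
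\[
u-x_{l-1}>x_m-x_{m-M}=\varepsilon-x_m>x_N-u .
\]
Now let $r>m+4M$, change agent $r$ to $H$, and put $y'=f([l,r-1])$. By~\eqref{eq:ic}, $D^H(y')\ge1-y\ge1-u$.

Suppose that $D^H(y')=|y'-x_j|$, where $j$ is $r$ herself or a partner in the cluster. Then $y'>1-\varepsilon$ and $x_j\le u$. But for such $y'$, all $6M+2$ outliers of type $H$ precede $r$ in the list of $H$ agents, and the list of $L$ agents begins $l,l+1,\dots$. So $j=r$ or $j\ge l+6M+2$. In both cases $x_j>x_{m+M}\ge u$, a contradiction.

Hence the partner of $r$ is the $L$ outlier, and $D^H(y')=1-y'$. It follows that $y'\le y$ and that $r$ is the leader. Since $y'<x_{r-1}<x_r$, agent $r-1$ is strictly nearer to $y'$ than every $H$ agent. This completes the induction.

\smallskip
\emph{Step 3: for $m+4M\le r<N$ and $j\le l$, we have $f([j,r])\le u$, and $r+1$ is the leader in this outcome.} Step~2 is the case $j=l$. Assume the claim for some $j>1$, and let $i=j-1$, $y=f([j,r])$ and $y'=f([i,r])$. Since $r+1$ is a nearest $H$ agent, $y\ge(x_i+x_{r+1})/2$. So all $L$ agents of the cluster are nearer to $y$ than $i$, and $D^H(y)=y-x_i$. By~\eqref{eq:ic},
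\begin{equation}\label{eq:back}
|y'-x_i|\le D^H(y')\le y-x_i .
\end{equation}
Thus $y'\le y$, and $i$ is not the leader at $y'$ in the profile $[j,r]$.

Suppose $y'<x_i$. By~\eqref{eq:back}, an $H$ agent $k$ who is no farther from $y'$ than $i$ satisfies $k\le i$ and $\varepsilon-x_k\le3(\varepsilon-x_i)$. There are at most $2M$ such agents, so the partner of $i$ is among the $2M$ farthest $L$ agents. However, the $3M$ agents $m+M+1,\dots,m+4M$ have type $L$ and are at distance more than $u-x_i\ge y-x_i$ from $y'$. This contradicts~\eqref{eq:back}.

So $x_i\le y'\le u$, and the leader at $y'$ in the profile $[j,r]$ can only be $r+1$. She is therefore no farther from $y'$ than $i$, and she is the unique nearest $H$ agent in the profile $[i,r]$. This completes the induction.

\smallskip
Step~1 covers the intervals $T\supseteq I$ that end at $N$, and Step~3 covers all the others.
\end{proof}

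\subsection{Lower bounds}
The outliers form an $O(1/K)$ fraction of the agents, and the cluster lies within $1/K$ of $0$. Hence, in the profile $S$ with $\lambda=|S|/N$,
\begin{equation}\label{eq:welfare}
W(y)=\lambda(1-y)+(1-\lambda)y+O(1/K),
\end{equation}
with an absolute implied constant. All welfare values below are stated up to $O(1/K)$.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Mechanism $\mathcal B$ gives the upper bound. For the lower bound, consider the profiles $[1,N]$ and $I$. Both have $V=1$. By Lemma~\ref{lem:window} and~\eqref{eq:welfare}, the mechanism obtains $1-u$ on the first and at most $u$ on the second. One of these is at most $1/2$. Let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
We average over four fixed profiles, as in Yao's principle~\cite{Yao}. Give weight $1$ to $[1,N]$, and weight $3$ to each of
\[
T_j=\bigl[(j-1)N/3+1,\ \min\{jN/3+5M,\,N\}\bigr],\qquad j=1,2,3 .
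\]
In the profile $T_j$ we have $W(y)=(1+y)/3$ and $V=2/3$. So the weighted sum of the optima is $7$.

For any deterministic truthful mechanism, some $T_j$ contains the interval $I$ of Lemma~\ref{lem:window}. Its weighted welfare is therefore
\[
(1-u)+\sum_{j=1}^3\bigl(1+f(T_j)\bigr)\le(1-u)+3+(2+u)=6 .
\]
The same bound holds in expectation for any distribution over such mechanisms. So on one of the four profiles the ratio is at least $7/6-O(1/K)$. Let $K\to\infty$.
\end{proof}

\section{Conclusion}
For one facility on a segment with individual exchanges by TTC, the optimal deterministic ratio is $2$. The optimal universally truthful ratio lies between $7/6$ and $7/5$, and one report suffices for the upper bound. Its exact value remains open. Our lower bound does not cover mechanisms that are truthful only in expectation, and we do not know whether they can do better.

\end{document}
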